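\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\inner}[1]{\langle #1\rangle}
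\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Hardness of Learning Neural Networks with\\ Exchangeable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Vardi showed that random depth-$2$ ReLU networks are hard to learn when the input distribution may depend on the weights. Their result needs a clipped output, $\omega(\log n)$ neurons, large inputs and particular symmetric weight distributions. We give a worst-case to average-case reduction that applies to every non-degenerate weight distribution that is invariant under permutations of the input coordinates. Under their assumption, it lowers the norm of the inputs to the optimal exponent. Assuming local pseudorandom generators, it gives hardness with $\omega(1)$ neurons, without clipping, and at every constant depth of at least $2$. We then restrict the input distribution. Under continuous LWE, a clipped Xavier network is hard to learn on inputs that are indistinguishable from standard Gaussians. Finally, a clipped depth-$3$ network with a random sign matrix in its first layer is hard to learn to small error on a distribution that is fixed before the weights are drawn.
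\end{abstract}

\section{Introduction}

Learning neural networks is intractable in the worst case, but the networks in the hardness proofs have carefully designed weights. One may hope that typical weights are easier. \citet{DV20} gave evidence against this hope. They considered the networks $\bx\mapsto\big[\sum_{j=1}^m[\inner{\bw_j,\bx}]_+\big]_{[0,1]}$ on $\reals^n$, with random weights and $m=\omega(\log n)$. Assuming that random $K$-SAT is hard to refute (RSAT), they proved that no efficient algorithm learns most of these networks on every input distribution. They asked whether the bounds on the norm of the inputs can be sharpened, whether the clipping can be avoided, whether other weight distributions and architectures can be handled, and whether some rare property of the weights makes learning easy.

In this work we address these questions with a single reduction. It shows that a learner for random networks yields a learner for \emph{all} smaller networks. The only randomness it needs is in the order of the input coordinates. Hence the weights may be skewed, heavy-tailed or dependent, and they may even be known to the learner up to this order. The table compares the results for weights of typical size $\sigma$. Here $\epsilon>0$ is an arbitrary constant, and PRG stands for the existence of local pseudorandom generators with polynomial stretch.

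\begin{center}\small
\begin{tabular}{l|ccc}
 & \citet{DV20} & \multicolumn{2}{c}{This work}\\ \hline
Assumption & RSAT & RSAT & PRG\\
I.i.d.\ weights & symmetric, subgaussian & any non-constant law & any non-constant law\\
Input norm, i.i.d.\ weights & $n^\epsilon/\sigma$ & $n^{\epsilon-1/2}/\sigma$ & $n^{\epsilon-1/2}/\sigma$\\
Input norm, $\bw_j\in\mathbb{S}^{n-1}$ & $O(n^{3/2}\log^4 n)$ & $n^\epsilon$ & $n^\epsilon$\\
Hidden neurons & $\omega(\log n)$ & $\omega(\log n)$ & $\omega(1)$\\
Clipping needed & yes & yes & no
\end{tabular}
\end{center}

In all of these results the input distribution is artificial and depends on the weights. We give two further results that address this limitation. First, a clipped depth-$2$ network with Xavier weights is hard to learn on inputs that no efficient test can tell apart from standard Gaussians. Second, for a family of random depth-$3$ networks, hardness holds on one explicit distribution that does not depend on the weights at all. To our knowledge, no lower bound of either kind was known for random fully-connected networks of constant depth. All of our results hold for improper learning.

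\subsection*{Related work}

{\bf Hardness of learning neural networks.}
Worst-case hardness at depth $2$ is known with $n^\epsilon$ neurons under lattice assumptions \citep{KS06}, and with $\omega(\log n)$ neurons under RSAT \citep{DS16}. \citet{DV21} obtained $\omega(1)$ neurons and no output activation from local PRGs, and noted that their results do not imply those of \citet{DV20}. We use their encoding of a predicate. \citet{Tie24} and \citet{Var26} proved related bounds under subexponential lattice assumptions, and \citet{LZZ24} treated Gaussian inputs with noisy labels. In all these works the weights are chosen adversarially. \citet{DSV23a} allow a small random perturbation of adversarial weights, in networks with an output activation.

{\bf Learning random neural networks.}
\citet{Sha18} observed that the average case is as hard as the worst case for linearly invariant algorithms. \citet{DV20} handled all algorithms, by hiding a secret sign vector in the signs of the weights. Our first reduction develops their idea, with swaps of coordinates in place of sign changes. \citet{DGKP19} and \citet{AAK21} proved statistical-query lower bounds at depth $\omega(\log n)$. On the positive side, \citet{DSV23b} learn constant-depth Xavier networks to any constant error in polynomial time, on every distribution over the sphere of radius $\sqrt n$ that is fixed in advance. On Gaussian inputs, all positive sums of bias-free ReLUs can be learned in polynomial time \citep{Zhe26}.

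{\bf Distributions that look Gaussian.}
\citet{BRST21} introduced continuous LWE. We borrow from them the use of rejection sampling to hide a periodic direction in a Gaussian, and of a hybrid argument to hide several directions. \citet{GKVZ22} used such distributions for the \emph{weights} of a model in order to plant backdoors. In our setting the weights are truly random and the inputs are modified. That small perturbations can flip the output of a random network was shown by \citet{DSch20}; we need perturbations that are also undetectable.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the results. Section~\ref{sec:ideas} explains the ideas behind the proofs, which appear in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hardness assumptions}

The RSAT assumption states that for every $s$ there is $K$ such that no efficient algorithm distinguishes satisfiable $K$-SAT formulas with $\ell$ variables and $\ell^s$ clauses from random ones. A problem is \emph{RSAT-hard} if solving it efficiently would contradict this. We use the assumption only through the following result.

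\begin{theorem}[\citealp{DS16}]\label{thm:dnf}
For every $q(d)=\omega(\log d)$, PAC learning DNF formulas with $d$ variables and at most $q(d)$ terms is RSAT-hard.
\end{theorem}

Let $P:\{\pm1\}^K\to\{0,1\}$, and let $\psi\in\{\pm1\}^\ell$ be a uniformly random seed. A \emph{$P$-example} is a pair $(I,P(\psi_I))$, where $I=(i_1,\ldots,i_K)$ is a uniform tuple of distinct indices and $\psi_I=(\psi_{i_1},\ldots,\psi_{i_K})$. All examples share the same seed. The next assumption is the one used by \citet{DV21} and \citet{DSV23a}.

\begin{assumption}[Local PRG]\label{ass:prg}
For every $s>1$ there are $K$ and $P$ such that no efficient algorithm has advantage more than $\frac13$ in distinguishing $\ell^s$ $P$-examples from $\ell^s$ uniform tuples labeled by fair coins.
\end{assumption}

We call two distributions \emph{indistinguishable} if no efficient algorithm distinguishes them with inverse-polynomial advantage.

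\begin{assumption}[Continuous LWE]\label{ass:clwe}
Let $\bu$ be a uniform unit vector in $\reals^\ell$. Polynomially many pairs $(\bg,\phi)$, where $\bg\sim\cn(\zero,I_\ell)$ and $\phi=\ell\inner{\bu,\bg}+\cn(0,1) \bmod 2\pi$, are indistinguishable from pairs in which $\phi$ is uniform and independent of $\bg$.
\end{assumption}

In the notation of \citet{BRST21} this is the case $\gamma=\ell/\sqrt{2\pi}$, $\beta=1/\sqrt{2\pi}$. They give a quantum reduction to it from approximating worst-case lattice problems within polynomial factors.

\subsection{Learning random neural networks}

A network consists of a first layer $W=(\bw_1,\ldots,\bw_m)\in\reals^{n\times m}$ and a \emph{head} $H:\reals_{\ge0}^m\to\reals$. It computes $\bx\mapsto H([W^\top\bx]_+)$. At depth $2$ we write
\[
f_{W,\ba}(\bx)=\sum_{j=1}^m a_j[\inner{\bw_j,\bx}]_+~,\qquad h_{W,\ba}(\bx)=[f_{W,\ba}(\bx)]_{[0,1]}~,
\]
and we omit $\ba$ when all its entries are $1$. Thus $h_W$ is the network of \citet{DV20}. A \emph{Xavier network} is a fully-connected ReLU network with no biases and one linear output, whose weights are independent centered Gaussians with variance one over the fan-in.

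Following \citet{DV20}, an algorithm \emph{learns a random network on $A\subseteq\reals^n$} if the following holds for every way of assigning a distribution $\cd$ on $A$ to each value of the parameters. Given examples drawn from $\cd$ and labeled by the network, it returns a predictor with mean squared error at most $\frac1{10}$ on $\cd$, with probability at least $\frac34$ over the network and the run.

\subsection{Notations and terminology}

We write $[t]_+=\max\{0,t\}$ and $[t]_{[0,1]}=\min\{1,[t]_+\}$. The standard basis vectors are $\be_j$, and $s_{\min}$ is the least singular value. The standard normal density and distribution function are $\varphi$ and $\Phi$. An algorithm is efficient if it runs in polynomial time and its predictors can be evaluated in polynomial time. Algorithms must succeed in all sufficiently large dimensions. Random networks are always assumed to be efficiently samplable and evaluable. Like \citet{DV20}, we do not track the precision of real numbers.

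\section{Results}\label{sec:results}

Throughout, $\epsilon,\delta\in(0,1)$ are arbitrary constants.

\subsection{Fully-connected neural networks}

We require that the rows of $W$ are exchangeable and do not concentrate near a hyperplane.

\begin{definition}
A matrix with rows $\br_1,\ldots,\br_n\in\reals^m$ is \emph{$(\sigma,\alpha)$-spread} if, for every unit vector $\bu$ and every $t\in\reals$, at least $\alpha n$ rows satisfy $|\inner{\bu,\br_i}-t|\ge\alpha\sigma$. A random matrix is \emph{$\sigma$-regular} if its law is invariant under row permutations and, for some constant $\alpha>0$, it is $(\sigma,\alpha)$-spread with probability $1-o(1)$.
\end{definition}

\begin{lemma}\label{lem:examples}
For $m\le n^{1-\delta}$, the following random $n\times m$ matrices are $\sigma$-regular.
\begin{enumerate}
\item A matrix with i.i.d.\ entries, where two independent entries satisfy $\Pr(|z-z'|\ge p\sigma)\ge p$ for a constant $p>0$.
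\item A matrix with independent columns, uniform on the sphere of radius $\sigma\sqrt n$.
\item A uniformly random matrix with orthogonal columns of norm $\sigma\sqrt n$.
\item Any fixed $(\sigma,\alpha)$-spread matrix, with $\alpha$ constant, whose rows are put in random order.
\end{enumerate}
\end{lemma}

The first item covers $z=\sigma z_0$ for every fixed non-constant random variable $z_0$. By the Paley--Zygmund inequality it also covers all the subgaussian distributions of \citet{DV20}. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $W\in\reals^{n\times m}$ be $\sigma$-regular, with $m\le n^{1-\delta}$, and let $A$ be the ball of radius $\frac{n^\epsilon}{\sigma\sqrt n}$.
\begin{enumerate}
\item If $m=\omega(\log n)$, then learning $h_W$ on $A$ is RSAT-hard.
\item If $m=\omega(1)$, then under Assumption~\ref{ass:prg} neither $f_W$ nor $h_W$ can be learned efficiently on $A$.
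\end{enumerate}
\end{theorem}

The exponent in the radius is optimal. Indeed, if $m=n^{o(1)}$ and $\norm{\bw_j}=O(\sigma\sqrt n)$, then the network is $o(1)$ on the ball of radius $\frac{n^{-\epsilon}}{\sigma\sqrt n}$, and the zero predictor learns it there.

\begin{corollary}\label{cor:main}
Theorem~\ref{thm:main} has the following extensions.
\begin{enumerate}
\item It holds for independent columns drawn from $\cn(\zero,\Sigma)$, with $\sigma^2$ the least eigenvalue of $\Sigma\succ0$.
\item For the first two distributions of Lemma~\ref{lem:examples}, its statement on $f_W$ holds for all $\omega(1)\le m\le\poly(n)$.
\item It holds for PAC learning the class of networks whose first layer has a given property, whenever this property is invariant under row permutations and holds for at least one efficiently constructible $(\sigma,\alpha)$-spread matrix, with $\alpha$ constant.
\end{enumerate}
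\end{corollary}

By the last item, a property that ignores the order of the inputs does not help, however rare it is, unless it excludes all such matrices. Next, we allow further layers.

\begin{theorem}\label{thm:deep}
Let $W$ be $\sigma$-regular, with $m\le n^{1-\delta}$. Let $H$ be a head, independent of $W$, with $H(t\bz)=tH(\bz)$ for all $t\ge0$. Suppose that with probability $1-o(1)$ there are $\omega(1)$ indices $j$ with $|H(\be_j)|\ge\lambda$. Under Assumption~\ref{ass:prg}, the network cannot be learned efficiently on the ball of radius $R=\frac{n^\epsilon}{\lambda\sigma\sqrt n}$, nor on a sphere of radius at least $R$.
\end{theorem}

\begin{corollary}\label{cor:xavier}
Consider a Xavier network of constant depth $D\ge2$, whose hidden widths lie between $\omega(1)$ and $\poly(n)$, the first being at most $n^{1-\delta}$. Under Assumption~\ref{ass:prg}, it cannot be learned efficiently on the sphere of radius $\sqrt n$.
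\end{corollary}

Up to the normalization of the ReLU, these are networks and inputs for which \citet{DSV23b} give a polynomial-time algorithm. Thus their requirement that the distribution be fixed in advance is necessary.

The reduction behind these results is unconditional. Let $\cu_d$ be the set of multiples of $2^{-d}$ in $[-d,d]$.

\begin{theorem}\label{thm:worst}
Let $W$ be $\sigma$-regular, with $n^\delta\le m\le n^{1-\delta}$, and let $\ba\in\{\pm1\}^m$ be uniform and independent of $W$. Suppose that $f_{W,\ba}$ can be learned efficiently on the ball of radius $\frac{n^\epsilon}{\sigma\sqrt n}$. Then an efficient algorithm learns \emph{every} network $f_U-f_{U'}$ with $U,U'\in\cu_d^{d\times d}$, on \emph{every} distribution over $[-1,1]^d$, to error $\frac1{10}$ with probability $\frac34-o(1)$.
\end{theorem}

\subsection{Convolutional neural networks}

Here the input consists of $m$ disjoint patches in $\reals^t$, and the $j$-th neuron applies a common filter $\bw\in\reals^t$ to the $j$-th patch. The outputs of the ReLUs are summed.

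\begin{theorem}\label{thm:cnn}
Let $\bw$ be $\sigma$-regular as a $t\times1$ matrix, let $m\le\poly(t)$, and consider inputs of norm at most $\frac{t^\epsilon}{\sigma\sqrt t}$. If $m=\omega(\log t)$, then learning the clipped network is RSAT-hard. If $m=\omega(1)$, then under Assumption~\ref{ass:prg} the network cannot be learned efficiently, with or without clipping.
\end{theorem}

For a Gaussian filter and $O(\log^2 t)$ patches, the earlier bound on the norm was $O(t\log^3(t)/\sigma)$.

\subsection{Restricting the input distribution}

We now show that the hard inputs can look like standard Gaussians.

\begin{theorem}\label{thm:gauss}
Let $(W,\ba)$ be a depth-$2$ Xavier network with $n^\delta\le m\le\poly(n)$. There is a distribution $\cd_{W,\ba}$, efficiently samplable given the weights, with the following properties.
\begin{enumerate}
\item A sample is obtained by moving a vector $\bx_0\sim\cn(\zero,I_n)$. With probability $1-n^{-\omega(1)}$ over the weights and the sample, it is moved by at most $n^\epsilon$.
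\item Under Assumption~\ref{ass:clwe}, polynomially many examples $(\bx,h_{W,\ba}(\bx))$ with $\bx\sim\cd_{W,\ba}$ are indistinguishable from independent standard Gaussians labeled by fair coins.
\end{enumerate}
In particular, under this assumption $h_{W,\ba}$ cannot be learned efficiently on $\cd_{W,\ba}$.
\end{theorem}

On true Gaussian inputs the same network is learnable to any constant error. Indeed, $\E\norm{\nabla h_{W,\ba}}^2\le1$, so its expected Hermite weight above degree $q$ is at most $1/q$, and polynomial regression applies.

Finally, we remove the dependence on the weights altogether.

\begin{theorem}\label{thm:fixed}
Let $\omega(1)\le m\le\frac1{10}\log_2n$. Let $W\in\{\pm1\}^{n\times m}$ be uniform, and let $V\in\reals^{m\times m}$ and $\ba\in\reals^m$ have independent standard normal entries. There is an efficiently samplable distribution $\cd$ on the unit sphere, depending only on $n$ and $m$, with the following property. Under Assumption~\ref{ass:prg}, no efficient algorithm learns $\bx\mapsto h_{V,\ba}([W^\top\bx]_+)$ on $\cd$ to squared error $4^{-m}$ with probability $\frac34$.
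\end{theorem}

Since $4^m\le n$, this excludes a running time that is polynomial in $n$ and in the inverse error. By choosing $m$ to grow slowly, we can make the error $4^{-m}$ tend to zero slowly as well.

\paragraph{Open Questions}
We do not know whether the clipping can be removed under RSAT itself. For random output signs and polynomial width, Theorem~\ref{thm:worst} reduces this to a worst-case question. Theorems~\ref{thm:gauss} and~\ref{thm:fixed} use the clipping, and the latter also uses the discreteness of $W$. Hence we do not settle whether the algorithm of \citet{DSV23b} for Gaussian weights can be made fully polynomial. The case of constant width remains open too.

\section{Main proof ideas}\label{sec:ideas}

Suppose that two input coordinates carry the values $y$ and $-y$, and that their rows in $W$ are $\br$ and $\br'$. They contribute $y(\br-\br')$ to $W^\top\bx$. Swapping the two rows negates this contribution and preserves the law of $W$. With a large group of pairs, we can solve a linear system to make the total contribution any desired vector $\bv\in\reals^m$. Swapping all the pairs of the group turns it into $-\bv$. So each group stores one unknown bit, and the weights of a worst-case network can be stored bit by bit. The reduction never performs the swaps, and they appear only in the analysis. Each group has nearly $n$ pairs, which is the source of the factor $\sqrt n$ that we save in the norm.

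For Theorem~\ref{thm:gauss}, we start from a Gaussian vector and push it slightly along $\bw_1,\ldots,\bw_m$ in turn. Each push creates a weak oscillation of high frequency in the density, which is undetectable under continuous LWE. Because the ReLU has a kink, its Fourier transform decays only quadratically, so the oscillation shifts the mean of the neuron. The $m$ shifts add up and determine the label. When $m>n$ the pushes interfere with each other. We handle this by reading the process backwards in time, which decomposes the output into a positive drift and a martingale.

For Theorem~\ref{thm:fixed}, a single neuron with sign weights can report $K$ of its weights as the digits of a binary number. The random upper layers compute a given predicate of these digits with constant probability, so they do so for some neuron. Isolating that neuron requires knowing $m+2$ other weights. The input distribution guesses them, on many disjoint blocks of coordinates. The blocks with a wrong guess reveal nothing about those with a correct one.

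\subsection*{Proof structure}

Section~\ref{sec:swap} proves the reduction, and Section~\ref{sec:apply} derives from it all the results on regular weights. Sections~\ref{sec:gauss} and~\ref{sec:fixed} prove the last two theorems, and do not use the reduction.

\section{Proofs}\label{sec:proofs}

\subsection{Learning regular networks is harder than learning arbitrary smaller ones}\label{sec:swap}

\begin{lemma}\label{lem:swap}
Let $W$ be $\sigma$-regular, $m\le n^{1-\delta}$ and $L\le n^{\delta/2}$. There are fixed permutation matrices $\Pi_s$, for $s\in\{\pm1\}^L$, such that with probability $1-o(1)$ we can efficiently compute from $W$ a linear map $E_W:(\reals^m)^L\to\reals^n$ with
\begin{equation}\label{eq:swap}
(\Pi_sW)^\top E_W(\bv_1,\ldots,\bv_L)=\sum_{l}s_l\bv_l\quad\text{for all }s~,\qquad
\norm{E_W(\bv_1,\ldots,\bv_L)}^2\le O\Big(\frac{L}{\sigma^2n}\Big)\sum_l\norm{\bv_l}^2~.
\end{equation}
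The last $\lfloor n/2\rfloor$ coordinates are fixed by every $\Pi_s$ and vanish on the image of $E_W$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the regularity constant and let $b=\lfloor\frac{\alpha n}{4L}\rfloor$. Split the first $2bL\le\alpha n/2$ rows into consecutive pairs, and split the pairs into $L$ groups of size $b$. Let $\Pi_s$ swap all the pairs in the groups $l$ with $s_l=-1$. Let $\Delta_l\in\reals^{b\times m}$ have one row for each pair of group $l$, equal to the first row of the pair minus the second. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:smin}
s_{\min}(\Delta_l)^2\ge\alpha^3\sigma^2b/4\qquad\text{for all }l~.
\end{equation}

By regularity, it suffices to prove this when $W$ is a uniform shuffle of a fixed spread matrix with rows $\br_1,\ldots,\br_n$. For a unit vector $\bu$, say that $(i,i')$ is \emph{$\bu$-separated} if $|\inner{\bu,\br_i-\br_{i'}}|\ge\alpha\sigma$. Reveal the rows of $W$ in order. Once the first row of a pair is revealed, at least $\alpha n-\alpha n/2$ of the unrevealed rows are $\bu$-separated from it. So the number of $\bu$-separated pairs in a group stochastically dominates $\mathrm{Bin}(b,\alpha/2)$. It is therefore below $\alpha b/4$ with probability at most $e^{-\alpha b/16}$.

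The set of $\bu$-separated pairs is determined by the position of $\bu$ relative to at most $2n^2$ fixed hyperplanes in $\reals^m$. Hence it takes $n^{O(m)}$ values. Since $b=\Omega(n^{1-\delta/2})$, we have $L\,n^{O(m)}e^{-\alpha b/16}=o(1)$. By the union bound, with probability $1-o(1)$ we have $\norm{\Delta_l\bu}^2\ge\frac{\alpha b}{4}\alpha^2\sigma^2$ for all $l$ and $\bu$. This proves~\eqref{eq:smin}.

Now set $\by_l=\Delta_l(\Delta_l^\top\Delta_l)^{-1}\bv_l$, so that $\Delta_l^\top\by_l=\bv_l$ and $\norm{\by_l}\le\norm{\bv_l}/s_{\min}(\Delta_l)$. Let $E_W(\bv_1,\ldots,\bv_L)$ equal $(y_{l,i},-y_{l,i})$ on the $i$-th pair of group $l$, and zero elsewhere. Group $l$ contributes $s_l\Delta_l^\top\by_l=s_l\bv_l$ to the product in~\eqref{eq:swap}. The squared norm is $2\sum_l\norm{\by_l}^2$, and the bound on it follows from~\eqref{eq:smin}.
\end{proof}

Let $\cz\subseteq\reals^k_{\ge0}$ and $G:\cz\to\reals$. We say that a head $H$ \emph{contains $G$ with gain $\lambda$} if there are distinct indices $\pi(1),\ldots,\pi(k)$, numbers $t_1,\ldots,t_k\in(0,1/\lambda]$ and a sign $\chi$ such that
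\[
H\Big(\sum_{j=1}^k t_jz_j\be_{\pi(j)}\Big)=\chi\, G(\bz)\qquad\text{for all }\bz\in\cz~.
\]

\begin{lemma}\label{lem:transfer}
Fix an integer $c\ge8/\min\{\epsilon,\delta\}$, and let $n=d^c$ and $k\le2d$. Let $W$ be $\sigma$-regular, with $m\le n^{1-\delta}$. Let $H$ be an independent head that with probability $1-o(1)$ contains $G$ with gain $\lambda$, where $\pi,t_j,\chi$ are efficiently computable from $H$. Suppose that $\cl$ efficiently learns this network on the ball of radius $R=\frac{n^\epsilon}{\lambda\sigma\sqrt n}$, or on a sphere of radius at least $R$.

Then there is an efficient algorithm, using as many examples as $\cl$, with the following guarantee. For every $U\in\cu_d^{d\times k}$ and every distribution over $\{\bxi\in[-1,1]^d:[U^\top\bxi]_+\in\cz\}$, it learns $\bxi\mapsto G([U^\top\bxi]_+)$ to error $\frac1{10}$ with probability $\frac34-o(1)$.
\end{lemma}

\begin{proof}
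Let $2^r$ be the least power of two that is at least $d$, and let
\[
(\beta_1,\ldots,\beta_p)=(2^{r-1},2^{r-2},\ldots,2^{-d-1},2^{-d-1})~.
\]
For large $d$ we have $p\le3d$ and $\sum_q\beta_q^2\le4d^2$. The signed sums of the $\beta_q$ include every element of $\cu_d$. Thus $U_{ij}=\sum_qs_{ijq}\beta_q$ for an unknown sign vector $s$ of length $L=dkp\le6d^3\le n^{\delta/2}$.

The algorithm draws $(W,H)$ and computes $E_W,\pi,t_j,\chi$. This fails with probability $o(1)$. It maps an input $\bxi$ to
\[
\bx(\bxi)=E_W\big((\bv_{ijq})_{i,j,q}\big)~,\qquad \bv_{ijq}=t_j\beta_q\xi_i\,\be_{\pi(j)}~.
\]
We have $\sum\norm{\bv_{ijq}}^2\le8d^4/\lambda^2$. So~\eqref{eq:swap} gives $\norm{\bx(\bxi)}^2=O\big(\frac{d^7}{\lambda^2\sigma^2n}\big)$, which is at most $R^2$ for large $d$. In the case of a sphere, we reach the required norm by adding a multiple of a nonzero vector in the kernel of $W^\top$ that is supported on the last $\lfloor n/2\rfloor$ coordinates. Such a vector exists since $m<\lfloor n/2\rfloor$, and it is also in the kernel of every $(\Pi_sW)^\top$. The algorithm passes each example $(\bxi,y)$ to $\cl$ as $(\bx(\bxi),\chi y)$, receives a predictor $h$, and returns $\bxi\mapsto\chi h(\bx(\bxi))$.

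For the analysis, fix $U$ and $s$, and put $W'=\Pi_sW$. By~\eqref{eq:swap},
\[
(W')^\top\bx(\bxi)=\sum_jt_j(U^\top\bxi)_j\be_{\pi(j)}~,\qquad\text{and hence}\qquad
H\big([(W')^\top\bx(\bxi)]_+\big)=\chi\,G([U^\top\bxi]_+)~.
\]
So the examples given to $\cl$ are labeled by the network $(W',H)$, which has the same law as $(W,H)$. Since $W=\Pi_s^{-1}W'$, their input distribution is a function of $(W',H)$; on the failure event we assign an arbitrary distribution. Thus $\cl$ succeeds with probability at least $\frac34-o(1)$. The returned predictor has the same error as $h$.
\end{proof}

\subsection{Hardness of learning networks with regular weights}\label{sec:apply}

\subsubsection{Proof of Lemma~\ref{lem:examples}}

For the first item, let $\br,\br'$ be independent rows, let $\bz=\br-\br'$, and fix a unit vector $\bu$. The variable $Y=\sum_ju_j^2\mathbf{1}[|z_j|\ge p\sigma]$ lies in $[0,1]$ and has mean at least $p$. So $Y\ge p/2$ with probability at least $p/2$. Condition on magnitudes $|z_j|$ for which this holds. Then $\inner{\bu,\bz}$ is a sum with independent random signs, with variance $v\ge p^3\sigma^2/2$ and fourth moment at most $3v^2$. By the Paley--Zygmund inequality, its square is at least $v/2$ with probability at least $\frac1{12}$. Therefore $\Pr(|\inner{\bu,\br-\br'}|\ge p^{3/2}\sigma/2)\ge p/24$. By the triangle inequality,
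\[
\Pr\big(|\inner{\bu,\br}-t|\ge p^{3/2}\sigma/4\big)\ge p/48\qquad\text{for every }t~.
\]
These events are unions of two halfspaces, and so form a class of VC dimension $O(m)=o(n)$. By uniform convergence, with probability $1-o(1)$ each of them holds for at least $pn/96$ rows.

In the second and third items, the matrix can be written as $\sigma ZM$, where $Z$ has i.i.d.\ standard normal entries. Here $M$ is, respectively, the diagonal matrix that rescales the columns of $Z$ to norm $\sqrt n$, or $\sqrt n(Z^\top Z)^{-1/2}$. In both cases $s_{\min}(M)\ge\sqrt n/\norm{Z}_{\mathrm{op}}\ge\frac13$ with probability $1-o(1)$. If $Z$ is $(1,\alpha)$-spread, then applying the definition to $M\bu/\norm{M\bu}$ shows that $\sigma ZM$ is $(\sigma,\alpha/3)$-spread. The fourth item is immediate, and so is the invariance of all four laws. \qed

\subsubsection{Proofs of Theorem~\ref{thm:worst} and Theorem~\ref{thm:main}(1)}

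In Theorem~\ref{thm:worst}, take $n=d^c$ as in Lemma~\ref{lem:transfer}. Then $m\ge d^8$, so with probability $1-o(1)$ the vector $\ba$ has $d$ entries of each sign. In that case the head contains $G(\bz)=\sum_{j\le d}z_j-\sum_{d<j\le2d}z_j$ with gain $1$, and Lemma~\ref{lem:transfer} gives the theorem.

For Theorem~\ref{thm:main}(1), let $k=\min\{m,d\}=\omega(\log d)$. The head of $h_W$ contains $G(\bz)=[\sum_{j\le k}z_j]_{[0,1]}$ with gain $1$. On $\{\pm1\}^{d-1}$, a conjunction of $r$ literals equals the ReLU of the sum of the literals minus $r-1$. So, after we append a constant coordinate, every DNF with at most $k$ terms has the form $G([U^\top\bxi]_+)$ with $U\in\cu_d^{d\times k}$. By Lemma~\ref{lem:transfer}, a learner for $h_W$ learns these formulas on every distribution to squared error $\frac1{10}$. Thresholding at $\frac12$ gives classification error at most $\frac25$. Repetition and validation raise the confidence, and boosting \citep{Sch90} then yields a PAC learner. Theorem~\ref{thm:dnf} completes the proof. \qed

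\subsubsection{Proofs of Theorem~\ref{thm:main}(2) and Theorem~\ref{thm:deep}}

We use the standard fact that prediction breaks pseudorandomness.

\begin{lemma}\label{lem:predict}
Suppose that there is $s\ge1$ such that, for every $K$ and $P$, an efficient algorithm given $\ell^s$ $P$-examples predicts $I\mapsto P(\psi_I)$ with squared error $\frac1{10}$, with probability $\frac34-o(1)$. Then Assumption~\ref{ass:prg} is false.
\end{lemma}

\begin{proof}
Given $\ell^{s+1}$ pairs, run the algorithm on $\ell^s$ of them and threshold its predictor at $\frac12$. Accept if it errs on at most $0.45\ell$ of the next $\ell$ pairs. By Hoeffding's inequality, we accept $P$-examples with probability at least $\frac34-o(1)$, and random labels with probability $o(1)$.
\end{proof}

For a constant $k$, let $\cz=\{\zero,\be_1,\ldots,\be_k\}$ and $G(\bz)=\sum_jz_j$. The heads of $f_W$ and $h_W$ contain $G$ with gain $1$. The head in Theorem~\ref{thm:deep} contains $G$ with gain $\lambda$, with probability $1-o(1)$. To see this, choose $k$ indices $\pi(j)$ at which $H(\be_{\pi(j)})$ has a common sign $\chi$ and magnitude at least $\lambda$, and set $t_j=1/|H(\be_{\pi(j)})|$.

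Suppose that $\cl$ learns one of these networks. Let $d=\ell^2$ and $n=d^c$. Then $\cl$ uses at most $\ell^s$ examples, for an $s$ that does not depend on the predicate. Given $K$ and $P$, let $k=2^K$. As in \citet{DV21}, encode a tuple $I$ by concatenating indicator vectors:
\[
\bxi(I)=(\be_{i_1},\ldots,\be_{i_K},1,0,\ldots,0)\in\{0,1\}^d~.
\]
For each $b\in P^{-1}(1)$ there is a vector $\bu_b\in\cu_d^d$, depending on $\psi$, such that
\[
\inner{\bu_b,\bxi(I)}=\sum_{r=1}^K\mathbf{1}[\psi_{i_r}=b_r]-(K-1)~.
\]
The ReLU of this quantity is $\mathbf{1}[\psi_I=b]$. Let $U$ consist of these columns, padded with zero columns. Then $[U^\top\bxi(I)]_+\in\cz$ and $G([U^\top\bxi(I)]_+)=P(\psi_I)$. Lemmas~\ref{lem:transfer} and~\ref{lem:predict} now contradict Assumption~\ref{ass:prg}. \qed

\subsubsection{Proofs of the corollaries and of Theorem~\ref{thm:cnn}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
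For the first item we change variables as in \citet{DV20}. The map $(W,\bx)\mapsto(\Sigma^{1/2}W,\Sigma^{-1/2}\bx)$ preserves the labels, sends standard Gaussian columns to $\cn(\zero,\Sigma)$, and multiplies the norm of an input by at most $1/\sigma$.

For the second item, let $W_1$ consist of the first $\min\{m,\lfloor\sqrt n\rfloor\}$ columns. A learner for $f_W$ gives one for $f_{W_1}$: draw the remaining columns $W_2$, add $f_{W_2}$ to the labels, and subtract it from the predictor.

For the third item, every row permutation of the given matrix has the property. So a PAC learner for the class learns the random network of Lemma~\ref{lem:examples}(4).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xavier}]
The first layer is $n^{-1/2}$-regular and the head is homogeneous. Let $m=m_1,\ldots,m_{D-1}$ be the hidden widths, and feed $\be_j$ to the head. By the law of large numbers, hidden layer $i\ge2$ multiplies the squared norm by $(\frac12+o(1))m_i/m_{i-1}$ with probability $1-o(1)$. Given such hidden layers, $H(\be_j)$ is a centered Gaussian with variance $(2^{2-D}+o(1))/m$. Thus $|H(\be_j)|\ge\lambda:=n^{-\delta/4}/\sqrt m$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the indices. Apply Theorem~\ref{thm:deep} with $\epsilon=\delta/4$, for which $R=n^{\delta/2}\sqrt m\le\sqrt n$.
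\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnn}]
Apply Lemma~\ref{lem:swap} to the $t\times1$ matrix $\bw$, with $\delta=\frac12$. Given $\bv_1,\ldots,\bv_L\in\reals^m$, put $E_\bw(v_{1,j},\ldots,v_{L,j})$ in the $j$-th patch. Under the filter $\Pi_s\bw$, the vector of inputs to the ReLUs is $\sum_ls_l\bv_l$. Summing over the patches gives the norm bound of~\eqref{eq:swap} with $t$ in place of $n$. These two facts and the invariance of the law of $\bw$ are all that the proof of Lemma~\ref{lem:transfer} needs in the case of a ball. So the proof of Theorem~\ref{thm:main} applies with $t=d^c$.
\end{proof}

\subsection{Hardness on inputs that look Gaussian}\label{sec:gauss}

Fix an integer $c\ge8/\min\{\epsilon,\delta,\frac14\}$, and let
\[
\ell=\lfloor n^{1/c}\rfloor~,\qquad\eta=\frac{\ell^3}{\sqrt m}~,\qquad\kappa(t)=\cos(\ell t)-e^{-\ell^2/2}~.
\]
Then $\ell^8\le\min\{n^\epsilon,n^{1/4},m\}$ and $\eta\le1/\ell$. Also, $|\kappa|\le2$ and $\int\kappa\varphi=0$. We assume that $\ell$ is large. For $|\theta|\le\eta$, let $\tau_\theta$ be the increasing bijection of $\reals$ that sends $\cn(0,1)$ to the distribution with density $(1-\theta\kappa)\varphi$.

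\begin{lemma}\label{lem:transport}
Uniformly in $t$, we have $|\tau_{\pm\eta}(t)-t|\le6\eta$ and $|\tau_\eta(t)+\tau_{-\eta}(t)-2t|=O(\eta^2)$.
\end{lemma}

\begin{proof}
Let $Q(t)=\varphi(t)^{-1}\int_{-\infty}^t\kappa\varphi$. Since $\int\kappa\varphi=0$, we have
\[
|Q(t)|\le\frac{2(1-\Phi(|t|))}{\varphi(t)}\le\min\Big\{3,\frac2{|t|}\Big\}~,\qquad\text{and so}\qquad|Q'(t)|=|\kappa(t)+tQ(t)|\le4~.
\]
Differentiating the identity $\int_{-\infty}^{\tau_\theta(t)}(1-\theta\kappa)\varphi=\Phi(t)$ in $\theta$ gives $\partial_\theta\tau_\theta=F(\theta,\tau_\theta)$, where $F(\theta,t)=Q(t)/(1-\theta\kappa(t))$. We have $1-\theta\kappa\ge\frac12$ and $|\theta\kappa'|\le\eta\ell\le1$. So $|F|\le6$, and both partial derivatives of $F$ are $O(1)$. Hence $|\partial_\theta^2\tau_\theta|=O(1)$. Both claims follow from Taylor's theorem, since $\tau_0(t)=t$.
\end{proof}

For a unit vector $\bu$ and a sign $\zeta$, let
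\[
T_{\bu,\zeta}(\bx)=\bx+\big(\tau_{\zeta\eta}(\inner{\bu,\bx})-\inner{\bu,\bx}\big)\bu~.
\]
This map sends $\cn(\zero,I_n)$ to the distribution with density $1-\zeta\eta\kappa(\inner{\bu,\bx})$ relative to $\cn(\zero,I_n)$.

Write $\bu_j=\bw_j/\norm{\bw_j}$, $\chi_j=\mathrm{sign}(a_j)$ and $\rho_j=|a_j|\norm{\bw_j}$. All these variables are independent. To sample from $\cd_{W,\ba}$, draw a uniform sign $y$ and a vector $\bx_0\sim\cn(\zero,I_n)$. Set $\zeta_j=y\chi_j$ and $\bx_j=T_{\bu_j,\zeta_j}(\bx_{j-1})$ for $j=1,\ldots,m$, and output $\bx_m$.

\begin{lemma}\label{lem:label}
With probability $1-e^{-\Omega(\ell^2)}$ over the weights and the sample, $\norm{\bx_m-\bx_0}\le n^\epsilon$ and $y f_{W,\ba}(\bx_m)\ge1$.
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it has probability $1-e^{-\Omega(\ell^2)}$. By Gaussian concentration, it is likely that $\sum_j\rho_j\ge\sqrt m/2$ and $\sum_j\rho_j^2\le2$. Condition on such $\rho_j$ and on $y$. The pairs $(\bu_j,\zeta_j)$ are then independent and uniform, and
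\[
yf_{W,\ba}(\bx_m)=\sum_j\rho_jY_j~,\qquad Y_j=\zeta_j[\inner{\bu_j,\bx_m}]_+~.
\]

\emph{The path is short.} By Lemma~\ref{lem:transport}, each increment $\bx_j-\bx_{j-1}$ has norm at most $6\eta$. Averaging over $\zeta_j$ shows that its mean given the past has norm $O(\eta^2)$. These means add up to at most $O(m\eta^2)=O(\ell^6)$. A martingale in a Hilbert space that starts at zero and has $m$ increments of norm at most $b$ leaves the ball of radius $r$ with probability at most $2\exp(-r^2/(2mb^2))$ \citep{Pin94}. We take $b=12\eta$ and $r=\ell^4$, and conclude that it is likely that $\max_j\norm{\bx_j-\bx_0}\le\ell^7$. This proves the first claim. It is also likely that $|\norm{\bx_0}-\sqrt n|\le\ell$, and hence that
\begin{equation}\label{eq:near}
\big|\norm{\bx_j}-\sqrt n\big|\le n^{1/4}\quad\text{and}\quad\norm{\bx_m-\bx_j}\le n^{1/4}\qquad\text{for all }j~.
\end{equation}

\emph{Reversing time.} Suppose that $\bx_{j-1}\sim\cn(\zero,I_n)$. This vector is independent of $(\bu_j,\zeta_j)$. So $(\bx_j,\bu_j,\zeta_j)$ has density $1-\zeta\eta\kappa(\inner{\bu,\bx})$ relative to the product of the Gaussian and the uniform measures. Averaging over $\zeta$ gives $\bx_j\sim\cn(\zero,I_n)$. By induction, this density formula holds for all $j$.

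Let $\cf_j$ be the $\sigma$-algebra generated by $\bx_j$ and by the pairs $(\bu_i,\zeta_i)$ with $i>j$. Then $\cf_m\subseteq\cdots\subseteq\cf_0$, the vector $\bx_m$ is $\cf_m$-measurable, and $Y_j$ is $\cf_{j-1}$-measurable. The pairs with $i>j$ are independent of $(\bx_j,\bu_j,\zeta_j)$. So, given $\cf_j$, the pair $(\bu_j,\zeta_j)$ has density $1-\zeta\eta\kappa(\inner{\bu,\bx_j})$. In particular $\bu_j$ is uniform given $\cf_j$, and
\begin{equation}\label{eq:drift}
\E[Y_j\mid\cf_j]=-\eta\,\E_\bu\big[\kappa(\inner{\bu,\bx_j})\,[\inner{\bu,\bx_m}]_+\big]~,
\end{equation}
where $\bu$ is a fresh uniform unit vector.

\emph{The drift.} Fix $\bx_j$ and $\bx_m$ as in~\eqref{eq:near}. Write $\bu=\bg/\norm{\bg}$ with $\bg\sim\cn(\zero,I_n)$, and let $g=\inner{\bg,\bx_j}/\norm{\bx_j}\sim\cn(0,1)$. Then
\[
\inner{\bu,\bx_j}-g=\frac{\inner{\bu,\bx_j}}{\norm{\bx_j}}\big(\norm{\bx_j}-\norm{\bg}\big)~.
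\]
The two factors are independent, so this has $L_2$ norm $O(n^{-1/4})$. The same bound holds for $\inner{\bu,\bx_m-\bx_j}$. For all reals $A,B$ we have
\[
|\kappa(A)[B]_+-\kappa(g)[g]_+|\le2|B-g|+\ell\,|A-g|\,|g|~.
\]
By the Cauchy--Schwarz inequality, the expectation in~\eqref{eq:drift} is within $O(\ell n^{-1/4})=o(\ell^{-2})$ of $\E[\kappa(g)[g]_+]$. With $q(t)=t\varphi(t)$, two integrations by parts and the Riemann--Lebesgue lemma give
\[
\int_0^\infty q(t)\cos(\ell t)\,dt=-\frac{q'(0)}{\ell^2}-\frac1{\ell^2}\int_0^\infty q''(t)\cos(\ell t)\,dt=-\frac{\varphi(0)+o(1)}{\ell^2}~.
\]
The constant term of $\kappa$ contributes $O(e^{-\ell^2/2})$. Since $\varphi(0)>\frac13$, on the event~\eqref{eq:near} we get
\[
\sum_j\rho_j\E[Y_j\mid\cf_j]\ge\frac{\sqrt m}2\cdot\frac{\eta}{3\ell^2}=\frac\ell6~.
\]

\emph{The fluctuation.} Consider the $\cf_m$-measurable event $\norm{\bx_m}\le2\sqrt n$, which contains~\eqref{eq:near}. On it, $Y_j$ is $O(1)$-subgaussian given $\cf_j$, because $|Y_j|\le|\inner{\bu_j,\bx_m}|$ and $\bu_j$ is uniform. The terms $\rho_j(Y_j-\E[Y_j\mid\cf_j])$, taken in the order $j=m,\ldots,1$, are martingale differences. Since $\sum_j\rho_j^2\le2$, their sum is $O(1)$-subgaussian on this event. So it is likely that the sum is at least $-\ell/12$. Altogether, it is likely that $yf_{W,\ba}(\bx_m)\ge\ell/12\ge1$.
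\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The first item is part of Lemma~\ref{lem:label}. For the second, define hybrids $0,\ldots,m$. In hybrid $i$ we draw all the $(\bu_j,\chi_j)$ once, and generate each example from fresh $y$ and $\bx_0$ as
\[
\Big(T_{\bu_m,y\chi_m}\circ\cdots\circ T_{\bu_{i+1},y\chi_{i+1}}(\bx_0),\ \tfrac{1+y}2\Big)~.
\]
By Lemma~\ref{lem:label} and the union bound, hybrid $0$ is within statistical distance $n^{-\omega(1)}$ of the true examples. Hybrid $m$ consists of Gaussians labeled by fair coins.

Suppose that we are given pairs $(\bg,\phi)$ as in Assumption~\ref{ass:clwe}, and let $n=\ell^c$. For a sign $\zeta$, accept a pair with probability
\[
\tfrac12\Big(1-\zeta\eta\big(\sqrt e\cos\phi-e^{-\ell^2/2}\big)\Big)\in\big[\tfrac14,\tfrac34\big]~.
\]
Except with probability $e^{-\Omega(n)}$, one of $n$ fresh pairs is accepted. If $\phi$ is uniform, the accepted $\bg$ is a standard Gaussian. Otherwise $\E[\cos\phi\mid\bg]=e^{-1/2}\cos(\ell\inner{\bu,\bg})$, so the accepted $\bg$ has relative density $1-\zeta\eta\kappa(\inner{\bu,\bg})$. Append $n-\ell$ fresh Gaussian coordinates and apply a uniformly random orthogonal matrix, the same for all samples. In the first case the result is distributed as $\bx_0$. In the second it is distributed as $T_{\bu',\zeta}(\bx_0)$, for a uniform unit vector $\bu'\in\reals^n$ that is common to all samples.

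Now choose $i\in\{1,\ldots,m\}$ uniformly, and draw $\chi_i$ and all $(\bu_j,\chi_j)$ with $j>i$. For each example draw $y$, run the above procedure with $\zeta=y\chi_i$, and apply the maps with indices $j>i$. This produces hybrid $i$ in the first case and hybrid $i-1$ in the second. So an advantage $\Delta$ between hybrids $0$ and $m$ gives an advantage $\Delta/m-n^{-\omega(1)}$ against Assumption~\ref{ass:clwe}. This proves the second item. A learner would give a distinguisher by the test in Lemma~\ref{lem:predict}.
\end{proof}

\subsection{Hardness on a fixed input distribution}\label{sec:fixed}

Let $N=\lfloor\sqrt n\rfloor$ and $\ell=N-2$. Form $N$ disjoint blocks of coordinates, each with two \emph{control} coordinates and $\ell$ \emph{seed} coordinates. Block $g$ has \emph{locality} $1+(g\bmod m)$. To sample from $\cd$, choose a uniform block, let $K$ be its locality, and choose a uniform tuple $I$ of $K$ distinct indices in $\{1,\ldots,\ell\}$. Put $B=2^K$ and $M=3B^2$. The input is zero outside the block, and on the block it equals
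\[
\frac1{C_K}\Big(\frac{M+B}2,\ \frac{M-B}2,\ \sum_{r=1}^K2^{r-1}\be_{i_r}\Big)~,
\]
where $C_K$ normalizes it to a unit vector.

Fix constants $K$ and $P$. For $p\le m/2$, call a block of locality $K$ \emph{$p$-aligned} if its control weights are $(1,-1)$ in neuron $2p-1$ and $(1,1)$ in neuron $2p$, and its first control weight is $-1$ in every other neuron. This has probability $2^{-m-2}$. For $b\in\{\pm1\}^K$ let $t(b)=\sum_r2^{r-1}b_r$. These numbers are distinct odd integers in $(-B,B)$.

Consider an input in a $p$-aligned block. Before normalization, the control coordinates contribute $-B$ or $-M$ to each neuron other than $2p-1$ and $2p$, so these neurons output zero. The two remaining neurons output
\[
\bz_{b,b'}=\big(B+t(b),\ M+t(b')\big)/C_K~,
\]
where $b$ and $b'$ are their seed weights at $I$. Let
\[
F_p(\bz)=\sum_{i=1}^ma_i[V_{2p-1,i}z_1+V_{2p,i}z_2]_+~.
\]
Call $p$ \emph{good} if $[F_p(\bz_{b,b'})]_{[0,1]}=P(b)$ for all $b,b'$. This depends only on $V$ and $\ba$.

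\begin{lemma}\label{lem:good}
With probability $1-o(1)$, some $p$ is good.
\end{lemma}

\begin{proof}
First, no two of the $4^K$ vectors $\bz_{b,b'}$ are parallel. Indeed, if $(B+t_1)(M+t_2')=(B+t_2)(M+t_1')$, then
\[
M|t_1-t_2|=|(B+t_2)t_1'-(B+t_1)t_2'|<4B^2<2M~.
\]
This forces $t_1=t_2$, and then $t_1'=t_2'$.

For $\bv\sim\cn(\zero,I_2)$, let $\mu$ and $\Sigma$ be the mean and covariance of $([\inner{\bv,\bz_{b,b'}}]_+)_{b,b'}$. Each coordinate, as a function of $\bv$, has a kink on its own line. So no nontrivial linear combination of the coordinates is constant, and $\Sigma\succ0$.

Fix $J$. The vector $(F_p(\bz_{b,b'}))_{p\le J,b,b'}$ is a sum of $m$ i.i.d.\ centered vectors. The $(p,p')$ block of their covariance is $\mu\mu^\top+\mathbf{1}[p=p']\Sigma$. By the central limit theorem, this vector divided by $\sqrt m$ converges in law to $(\gamma\mu+\Gamma_p)_{p\le J}$, where $\gamma\sim\cn(0,1)$ and $\Gamma_p\sim\cn(\zero,\Sigma)$ are independent.

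Let $O$ be the open set of vectors whose $(b,b')$ coordinate exceeds $1$ when $P(b)=1$ and is negative otherwise. If $(F_p(\bz_{b,b'})/\sqrt m)_{b,b'}\in O$, then $p$ is good. Since $\Sigma\succ0$, we have $q(\gamma):=\Pr(\gamma\mu+\Gamma_1\in O\mid\gamma)>0$. By the portmanteau theorem,
\[
\liminf_{m\to\infty}\Pr(\text{some $p$ is good})\ge1-\E\big[(1-q(\gamma))^J\big]~.
\]
The right side tends to $1$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose that $\cl$ is such a learner, and take $n=(\ell+2)^2$. Then $\cl$ uses at most $\ell^s$ examples for some $s$. For every $K$ and $P$ we build a predictor as in Lemma~\ref{lem:predict}.

Draw $W,V,\ba$, find the first good $p$, and let $S$ be the set of $p$-aligned blocks of locality $K$. There are at least $\lfloor N/m\rfloor$ blocks of locality $K$, and $N2^{-m}/m\to\infty$. So by Lemma~\ref{lem:good} and the Chernoff bound, with probability $1-o(1)$ a good $p$ exists and $|S|\ge N2^{-m-3}/m$. Choose $g\in S$ uniformly. Let $W'$ be obtained from $W$ by replacing the seed weights of neuron $2p-1$ in block $g$ with the unknown seed $\psi$. The choice of $p$ and $g$ does not involve any seed weights, and $\psi$ is uniform. Hence $(W',V,\ba)$ has the law required by the theorem.

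We can simulate examples from $\cd$ labeled by this network. Choose a uniform block. If it is not $g$, then we know all the relevant weights, so we draw a tuple and compute the label. If it is $g$, we use the next $P$-example $(I,P(\psi_I))$. Its label is correct because $p$ is good and $g$ is $p$-aligned.

With probability at least $\frac34-o(1)$, the learner returns a predictor with error at most $4^{-m}$ on $\cd$. The average over the blocks in $S$ of its error within the block is then at most
\[
4^{-m}\cdot\frac N{|S|}\le8m2^{-m}=o(1)~.
\]
Given $(W',V,\ba)$, the block $g$ is uniform in $S$ and independent of the examples. By Markov's inequality, with probability at least $\frac34-o(1)$ the error within $g$ is at most $\frac1{10}$. The restriction of the predictor to this block predicts $P(\psi_I)$, and Lemma~\ref{lem:predict} contradicts Assumption~\ref{ass:prg}.
\end{proof}

\end{document}
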